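\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathbb B}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Minimax Theorems without a Lipschitz Gradient:\\ Exponential Bounds for the Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thieu and Yen showed that if $J$ has a global minimizer and an $L$-Lipschitz gradient, then $J(x+y)-\frac L2\|y\|^2$ has a saddle point whenever $y$ ranges over a nonempty closed convex set. We study less regular $J$, allowing an arbitrary penalty $\varphi(y)$ in place of the quadratic term. Every coercive locally Lipschitz $J$ on $\R^n$ admits one lower semicontinuous penalty that works for all such sets. The price can be exponential: for $J(x)=\|x\|^p$, the least oscillation of such a penalty on the unit ball is $1$ if $p=2$, but it is at least $2^n/(15n^2)$ for every $p\in(0,2)$, and it equals $2^{\Theta(n)}$ for each fixed $p\in(0,2)$. For these exponents we also find the order of the least worst-case minimax gap among penalties of subexponential oscillation, and we show that no penalty bounded from below works in an infinite-dimensional Hilbert space.
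\end{abstract}

\section{Introduction}\label{S1}

Since the work of von Neumann~\cite{vN}, minimax theory has sought conditions on a function $f:X\times Y\to\R$ under which
\begin{equation}\label{minimax}
\sup_{y\in Y}\,\inf_{x\in X}f(x,y)=\inf_{x\in X}\,\sup_{y\in Y}f(x,y).
\end{equation}
The left-hand side never exceeds the right-hand side. When the former is finite, we call the difference
$$\alpha(Y):=\inf_{x\in X}\,\sup_{y\in Y}f(x,y)-\sup_{y\in Y}\,\inf_{x\in X}f(x,y)\in[0,+\infty]$$
the \textit{minimax gap}. The gap vanishes if $f$ has a \textit{saddle point}, meaning a pair $(\bar x,\bar y)\in X\times Y$ with $f(\bar x,y)\le f(\bar x,\bar y)\le f(x,\bar y)$ for all $(x,y)\in X\times Y$.

\medskip
The classical conditions involve convexity or quasiconvexity, as in Sion's theorem~\cite{Sion}. Topological minimax theorems, such as those of Ricceri~\cite{Ricceri} and Tuy~\cite{Tuy}, use connectedness instead. In solving a problem of Ricceri, Thieu and Yen~\cite{TY} obtained minimax theorems that rest on smoothness. They concern functions of the form
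\begin{equation}\label{f}
f(x,y)=J(x+y)-\varphi(y),
\end{equation}
where $X$ is a real Hilbert space $\HH$. We call $\varphi$ the \textit{penalty}. By~\cite[Theorem~2.3]{TY}, if $J:\R^n\to\R$ is coercive, $\nabla J$ is $L$-Lipschitz, and $\varphi=\frac L2\|\cdot\|^2$, then $f$ has a saddle point on $\R^n\times Y$ for every nonempty closed convex set $Y$. The same holds in Hilbert spaces when $J$ attains its infimum~\cite[Theorem~2.4]{TY}, and in $\R^n$ after a concave continuous function $\gamma(y)$ is added to $f$~\cite[Theorem~2.5]{TY}.

\medskip
In~\cite[Sect.~4]{TY}, the authors ask for extensions of these three theorems to less regular functions $J$, such as locally Lipschitz ones. Quadratic penalties fail already for $J(x)=|x|$ and $Y=[-1,1]$, so we let the penalty be arbitrary. Denote the closed unit ball by $\B$ and put $\osc\varphi:=\sup_\B\varphi-\inf_\B\varphi$. The penalty of~\cite{TY} has oscillation $L/2$ in every dimension.

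\medskip
\noindent\textbf{Problem 1:} \textit{Suppose that $J$ does not have a Lipschitz gradient. Is there a penalty $\varphi$ such that the function~\eqref{f} has a saddle point for every nonempty closed convex set $Y$? If so, how small can $\osc\varphi$ be?}

\medskip
We show that in $\R^n$ a penalty exists for every coercive locally Lipschitz or locally H\"older function, but that it may have to be exponentially large. For $J(x)=\|x\|^p$ on $\R^n$, let $M_n(p)$ be the infimum of $\osc\varphi$ over all $\varphi:\B\to\R$ that give a saddle point for every nonempty closed convex $Y\subset\B$. Then $M_n(2)=1$, whereas
\begin{equation}\label{headline}
\frac{2^n}{15n^2}\le M_n(p)\le C_p\,2^{8n/p}\qquad(0<p<2,\ n\ge1),
\end{equation}
where $C_p$ depends only on $p$ (Theorems~\ref{T-lower} and~\ref{T-upper}). The lower bound assumes no regularity of $\varphi$ and uses only segments $Y$. It also holds, with the same constant, for the convex $C^1$ function $\|x\|^2+t\|x\|^{3/2}$, however small $t>0$ is.

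\medskip
For $J(x)=\|x\|^p$ with $0<p<2$, we prove two further results. Among penalties of subexponential oscillation, the quadratic one has the least worst-case gap, up to a factor independent of the dimension (Theorem~\ref{T-gap}). Moreover, the second and third theorems of~\cite{TY} fail for every penalty bounded from below (Theorem~\ref{T-no}).

\medskip
Two earlier lines of work are close to ours. Tabor, Tabor, and \.Zo{\l}dak~\cite{TTZ} proved that, if $0<p<2$ and $\eps>0$, then no real function on a convex set of dimension at least two satisfies
\begin{equation}\label{TTZ}
\varphi\Big(\frac{a+b}2\Big)\le\max\{\varphi(a),\varphi(b)\}-\eps\Big(\frac{\|a-b\|}2\Big)^p\quad\text{for all }a,b.
\end{equation}
The minimax equality leads to~\eqref{TTZ} with the value at the midpoint replaced by the infimum over $[a,b]$. This weaker inequality turns out to have solutions in every finite dimension, and our estimates concern their size.

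\medskip
The second line is the chasing of nested convex bodies. If $J(x)=\|x\|$, then along a decreasing sequence of closed convex sets in $\B$, the components $\bar y$ of the saddle points travel a total distance of at most $\osc\varphi$. The example of Friedman and Linial~\cite{FL} therefore gives a lower bound of order $\sqrt n$ for $M_n(1)$. Lower bounds for chasing cannot give more, because Chen, Liang, and Wang~\cite{CLW}, improving on Bubeck et al.~\cite{BKLLS}, found a strategy with movement $O(\sqrt n)$. Our exponential lower bound comes from a volume argument instead. For the upper bound we adapt Behrend's construction of sets without arithmetic progressions~\cite{Behrend}. Pach~\cite{Pach} and Matou\v sek~\cite{Matousek} used constructions of this type for related questions on midpoints and visibility in finite point sets.

\medskip
Section~\ref{S2} contains the theorems and their proofs. Section~\ref{S3} works out a one-dimensional example, which also shows that continuity of $J$ is not enough. Section~\ref{S4} records what remains open.

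\section{Main Results}\label{S2}

Throughout, $f$ is given by~\eqref{f} and $x_*$ is a global minimizer of $J$. For every nonempty set $Y$ we have
\begin{equation}\label{supinf}
\sup_{y\in Y}\,\inf_{x\in\HH}f(x,y)=J(x_*)-\inf_Y\varphi.
\end{equation}
For a segment $[a,b]$ on which $\varphi$ is bounded from below, put
$$\Delta_\varphi(a,b):=\max\{\varphi(a),\varphi(b)\}-\inf_{[a,b]}\varphi.$$
Three remarks turn Problem~1 into a question about $\varphi$ alone.

\begin{remark}\label{R1}
If $\bar y\in Y$ satisfies
\begin{equation}\label{suff}
\varphi(y)-\varphi(\bar y)\ge J(x_*+y-\bar y)-J(x_*)\quad\text{for all }y\in Y,
\end{equation}
then $(x_*-\bar y,\bar y)$ is a saddle point of $f$ on $\HH\times Y$. One of the two required inequalities is~\eqref{suff}, and the other is the minimality of $x_*$.
\end{remark}

\begin{remark}\label{R2}
Suppose that $J(x)\ge J(x_*)+\omega(\|x-x_*\|)$ for all $x$, where $\omega$ is nondecreasing. For any $x$, one of the points $x+a$ and $x+b$ is at distance at least $\|a-b\|/2$ from $x_*$. Hence
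$$\sup_{y\in[a,b]}f(x,y)\ge J(x_*)+\omega(\|a-b\|/2)-\max\{\varphi(a),\varphi(b)\}.$$
If $\varphi$ is bounded from below on $[a,b]$, then~\eqref{supinf} gives
\begin{equation}\label{nec}
\Delta_\varphi(a,b)+\alpha([a,b])\ge\omega(\|a-b\|/2).
\end{equation}
\end{remark}

\begin{remark}\label{R3}
Let $\varphi$ be a real function bounded from below on a convex set $D\subset\HH$, and let
$$\bar\varphi(y):=\sup_{t>0}\,\inf\{\varphi(z)\mid z\in D,\ \|z-y\|<t\}$$
be its lower semicontinuous hull. If $w$ is continuous and $\Delta_\varphi(a,b)\ge w(\|a-b\|)$ for all $a,b\in D$, then the same is true for $\bar\varphi$. Indeed, take $a_i\to a$ and $b_i\to b$ with $\varphi(a_i)\to\bar\varphi(a)$ and $\varphi(b_i)\to\bar\varphi(b)$. Choose $z_i=(1-s_i)a_i+s_ib_i$, with $s_i\in[0,1]$, such that
$$\varphi(z_i)\le\max\{\varphi(a_i),\varphi(b_i)\}-w(\|a_i-b_i\|)+1/i.$$
Along a subsequence $s_i$ converges, so $z_i\to z\in[a,b]$ and $\bar\varphi(z)\le\max\{\bar\varphi(a),\bar\varphi(b)\}-w(\|a-b\|)$.
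\end{remark}

Our lower bounds in $\R^n$ follow from a single volume inequality.

\begin{lemma}\label{L}
Let $\B\subset\R^n$ and let $\varphi:\B\to\R$ satisfy $\osc\varphi\le M<+\infty$. Suppose that $\delta,\eps,\mu>0$ and
\begin{equation}\label{H}
\Delta_\varphi(a,b)\ge\max\{\eps,\ \mu\|a-b\|^2\}\quad\text{whenever }a,b\in\B\text{ and }\|a-b\|\ge\delta.
\end{equation}
Then, for all $r>0$ and $\theta\in(0,\frac12]$, with $R:=r+\delta/\theta$, one has
\begin{equation}\label{master}
\left(\frac{2(1-\theta)}{1+\theta}\right)^n\left(r^2-\frac{M\delta^2}{\eps\theta^3}\right)\le(1+R)^n\left(2R^2+\frac{2M}\mu\right).
\end{equation}
\end{lemma}

The idea is to attach to each ball, with center $x$, an approximate minimizer of $\varphi$ on that ball, and to round it to a point $g$ of a discrete set. Where $g$ is constant, the map $x\mapsto2x-g$ multiplies volumes by $2^n$. A slight modification of this map, supplemented by one more coordinate, is injective.

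\begin{proof}
We may assume that $\inf_\B\varphi=0$. Write $|\cdot|$ for Lebesgue measure and put
$$\lambda:=\frac{1-\theta}2,\qquad \eta:=\frac\delta\theta,\qquad \tau:=\frac{\eta^2}\theta=\frac{\delta^2}{\theta^3},\qquad N:=\lfloor M/\eps\rfloor.$$
Note that $\tau\ge2\eta^2\ge\eta^2+\delta^2$. For $k=0,\dots,N$, let
$$C_k:=\{y\in\B\mid\varphi(y)<(k+1)\eps\},\qquad d_k(x):=\operatorname{dist}(x,C_k)^2.$$
These sets are nonempty and increasing, and $C_N=\B$. Put $C_{-1}:=\emptyset$ and $d_{-1}:=+\infty$. The Borel sets
$$G_k:=\{(x,\rho)\in\B\times(0,r^2)\mid d_k(x)<\rho<d_{k-1}(x)-\tau\}\qquad(0\le k\le N)$$
are pairwise disjoint. Let $G$ be their union. For $x\in\B$ we have $d_N(x)=0$. So, if $\rho\in(0,r^2)$ and $(x,\rho)\notin G$, then $\rho$ lies in one of the $N$ intervals $[d_k(x)-\tau,d_k(x)]$ with $0\le k<N$. Therefore
\begin{equation}\label{G}
|G|\ge(r^2-M\tau/\eps)\,|\B|.
\end{equation}

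Fix a dense sequence in each $C_k$. For $(x,\rho)\in G_k$, let $a=a(x,\rho)$ be its first term with $\|a-x\|^2<\rho$. This defines a Borel map on $G$, and for $(x,\rho)\in G_k$ we have
\begin{equation}\label{ball}
\varphi(a)<(k+1)\eps,\qquad \varphi(y)\ge k\eps\ \text{ for all }y\in\B\text{ with }\|y-x\|^2\le\rho+\tau.
\end{equation}

\smallskip
\noindent{\sc Claim 1.} \textit{There are a countable set $\Gamma\subset\R^n$ and closed sets $Q_g\subset g+\eta\B$, $g\in\Gamma$, at mutual distances at least $\delta$, such that the set $G':=\{(x,\rho)\in G\mid a(x,\rho)\in\bigcup_gQ_g\}$ satisfies $|G'|\ge(1-\theta)^n|G|$.}

\smallskip
Let $\Gamma$ be maximal among the $2\eta\Z^n$-periodic sets whose distinct points are at least $\eta$ apart. By separation and maximality, the Voronoi cell $V_g$ of $g\in\Gamma$ satisfies $g+\frac\eta2\B\subset V_g\subset g+\eta\B$. Put $Q_g:=\theta g+(1-\theta)V_g$. Since $V_g$ is convex, $Q_g+\frac\delta2\B\subset V_g$. The cells have disjoint interiors, so the sets $Q_g$ are at mutual distances at least $\delta$. Their union is periodic and has density $(1-\theta)^n$. If we translate $\Gamma$ and the sets $Q_g$ by a vector uniformly distributed in $[0,2\eta)^n$, then the mean of $|G'|$ is $(1-\theta)^n|G|$ by Fubini's theorem. Some translate therefore has the required property.

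\smallskip
For $(x,\rho)\in G'$, let $k$ and $g$ be determined by $(x,\rho)\in G_k$ and $a(x,\rho)\in Q_g$. Define
$$z:=\frac{x-\lambda g}{1-\lambda},\qquad \sigma:=\rho+\lambda(1-\lambda)\|g-z\|^2,\qquad T(x,\rho):=\Big(z,\ \sigma-\frac{2k\eps}\mu\Big).$$

\smallskip
\noindent{\sc Claim 2.} \textit{The map $T:G'\to\R^{n+1}$ is injective.}

\smallskip
Suppose that $T(x,\rho)=T(x',\rho')$. Mark the objects attached to the second pair with primes, and assume that $k\le k'$. Put $v:=a'-a$. Since $z=z'$, we have $x'-x=\lambda(g'-g)$, so $\|x'-x\|\le\lambda(\|v\|+2\eta)$. Hence
\begin{equation}\label{cross}
2\langle v,x'-x\rangle-\|v\|^2\le-\theta\|v\|^2+2\eta\|v\|\le\eta^2/\theta=\tau.
\end{equation}
For $y=a+sv$ with $s\in[0,1]$, put
\begin{align*}
P&:=\|y-x\|^2-\|a-x\|^2=s^2\|v\|^2+2s\langle v,a-x\rangle,\\
P'&:=\|y-x'\|^2-\|a'-x'\|^2=(1-s)^2\|v\|^2-2(1-s)\langle v,a'-x'\rangle.
\end{align*}
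By~\eqref{cross},
$$(1-s)P+sP'=s(1-s)\big(2\langle v,x'-x\rangle-\|v\|^2\big)\le\tau.$$
Thus $\|y-x\|^2\le\rho+\tau$ or $\|y-x'\|^2\le\rho'+\tau$. In both cases~\eqref{ball} gives $\varphi(y)\ge k\eps$. As $y\in[a,a']$ was arbitrary,
\begin{equation}\label{visible}
\Delta_\varphi(a,a')<(k'-k+1)\eps.
\end{equation}

If $k=k'$, then~\eqref{H} and~\eqref{visible} give $\|a-a'\|<\delta$. Hence $g=g'$, and it follows that $x=x'$ and $\rho=\rho'$.

It remains to exclude the case $k<k'$. Here~\eqref{H} and~\eqref{visible} give
\begin{equation}\label{aa}
\|a-a'\|^2\le\delta^2+\frac{2(k'-k)\eps}\mu.
\end{equation}
Since $x=(1-\lambda)z+\lambda g$, we have the identity
$$\|a-x\|^2+\lambda(1-\lambda)\|g-z\|^2=(1-\lambda)\|a-z\|^2+\lambda\|a-g\|^2.$$
It also holds with $(x',g')$ in place of $(x,g)$ and with the same $a$ and $z$. Now $\|a-x\|^2<\rho$. On the other hand, $\varphi(a)<k'\eps$, so~\eqref{ball} for the second pair gives $\|a-x'\|^2>\rho'+\tau$. The two identities yield
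$$\sigma>(1-\lambda)\|a-z\|^2,\qquad \sigma'+\tau<(1-\lambda)\|a-z\|^2+\lambda\|a-g'\|^2.$$
Subtracting, and using $\lambda\le\frac12$, $\|a'-g'\|\le\eta$, and~\eqref{aa}, we obtain
$$\sigma'-\sigma<\lambda\|a-g'\|^2-\tau\le\|a-a'\|^2+\eta^2-\tau\le\frac{2(k'-k)\eps}\mu.$$
This contradicts the equality of the last coordinates of $T(x,\rho)$ and $T(x',\rho')$, and Claim~2 is proved.

\smallskip
The set $G'$ splits into countably many Borel pieces on which $k$ and $g$ are constant. On each piece, $T$ is the restriction of a diffeomorphism of $\R^{n+1}$ with Jacobian $(1-\lambda)^{-n}$. By the two claims,
\begin{equation}\label{expand}
|T(G')|=\Big(\frac2{1+\theta}\Big)^n|G'|\ge\Big(\frac{2(1-\theta)}{1+\theta}\Big)^n|G|.
\end{equation}
Finally, $\|x-g\|\le r+\eta=R$, and
$$z=x+\frac\lambda{1-\lambda}(x-g),\qquad\sigma=\rho+\frac\lambda{1-\lambda}\|x-g\|^2.$$
Since $\lambda\le1-\lambda$ and $k\eps\le M$, we get $T(G')\subset(1+R)\B\times[-2M/\mu,\,2R^2]$. Together with~\eqref{G} and~\eqref{expand}, this proves~\eqref{master}.
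\end{proof}

The first theorem gives the exponential lower bound. Condition~(c) below need only be witnessed along one sequence of scales, and the rate of divergence does not affect the conclusion.

\begin{theorem}\label{T-lower}
Let $J:\R^n\to\R$, $x_*\in\R^n$, and $\kappa>0$. Let $\omega:[0,+\infty)\to[0,+\infty)$ be a continuous nondecreasing function such that
\begin{itemize}
\item[\rm(a)] $J(x)\ge J(x_*)+\omega(\|x-x_*\|)$ for all $x$;
\item[\rm(b)] $\omega(t)\ge\kappa t^2$ for all $t\in[0,1]$;
\item[\rm(c)] $\limsup_{t\downarrow0}\omega(t)/t^2=+\infty$.
\end{itemize}
If $\varphi:\B\to\R$ is any function such that~\eqref{minimax} holds for $f$ on $\R^n\times Y$ for every closed segment $Y\subset\B$, then
\begin{equation}\label{lower}
\osc\varphi\ge\frac{\kappa\,2^n}{15n^2}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $M:=\osc\varphi$ is finite. By~\eqref{nec},
\begin{equation}\label{S}
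\Delta_\varphi(a,b)\ge\omega(\|a-b\|/2)\quad\text{for all }a,b\in\B.
\end{equation}
The rest of the proof uses only~\eqref{S}, (b), and~(c). For every $\delta\in(0,2]$, condition~\eqref{H} holds with $\eps=\omega(\delta/2)$ and $\mu=\kappa/4$. In~\eqref{master}, first let $\delta\to0$ along a sequence for which $\delta^2/\omega(\delta/2)\to0$, and then let $\theta\to0$. We obtain
$$2^nr^2\le(1+r)^n\big(2r^2+8M/\kappa\big)\quad\text{for all }r>0.$$
The choice $r=2/n$ gives
$$M\ge\frac\kappa{2n^2}\big(e^{-2}2^n-2\big).$$
Since $\frac12(e^{-2}-2^{-10})>\frac1{15}$, this implies~\eqref{lower} for $n\ge11$. For $n\le10$ we have $2^n\le15n^2$, while~\eqref{S}, applied to a diameter of $\B$, gives $M\ge\omega(1)\ge\kappa$.
\end{proof}

Conditions (a)--(c) hold with $\kappa=1$ for $\|x\|^p$ and for $\|x\|^2+t\|x\|^p$, where $0<p<2$ and $t>0$. Condition~(c) cannot be omitted. Indeed, $M_n(2)\le1$ by~\cite[Theorem~2.3]{TY}, and $M_n(2)\ge1$ by~\eqref{nec}.

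\medskip
Lemma~\ref{L} also measures how badly the minimax equality fails for smaller penalties.

\begin{theorem}\label{T-gap}
For every $A\in(1,2)$ there is a constant $c>0$, depending only on $A$, with the following property. Let $J(x)=\|x\|^p$ on $\R^n$, where $0<p<2$, and let $1\le M\le cA^n$.
\begin{itemize}
\item[\rm(i)] For every $\varphi:\B\to\R$ with $\osc\varphi\le M$, some closed segment $Y\subset\B$ satisfies
$$\alpha(Y)>\tfrac18\,(c/M)^{p/(2-p)}.$$
\item[\rm(ii)] For $\varphi=M\|\cdot\|^2$, every nonempty closed convex set $Y$ satisfies $\alpha(Y)\le M^{-p/(2-p)}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Choose $\theta\in(0,\frac12]$ with $\frac{2(1-\theta)}{(1+\theta)(1+2\theta)}\ge A$, and put
$$c:=\theta^5/16,\qquad\delta:=(c/M)^{1/(2-p)},\qquad\eps:=\delta^p/8.$$
Suppose that $\alpha([a,b])\le\eps$ for all $a,b\in\B$. If $t:=\|a-b\|\in[\delta,2]$, then $(t/2)^p\ge2\eps$, and~\eqref{nec} gives
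$$\Delta_\varphi(a,b)\ge(t/2)^p-\eps\ge\tfrac12(t/2)^p\ge\max\{\eps,\ t^2/8\}.$$
Apply Lemma~\ref{L} with $\mu=1/8$ and $r=\theta$. We have $M\delta^2/(\eps\theta^3)=8c/\theta^3=\theta^2/2$. Also $\delta\le c^{1/2}\le\theta^2$, so $R\le2\theta$. Hence~\eqref{master} yields
$$\frac{\theta^2}2A^n\le8\theta^2+16M\le18M\le\frac98\theta^5A^n,$$
which is impossible for $\theta\le\frac12$.

(ii) As in~\cite{TY}, let $\bar y$ be the metric projection of $0$ onto $Y$. Then $\|y\|^2-\|\bar y\|^2\ge\|y-\bar y\|^2$ for $y\in Y$. By~\eqref{supinf},
$$\alpha(Y)\le\sup_{y\in Y}f(-\bar y,y)+\varphi(\bar y)\le\sup_{t\ge0}\,(t^p-Mt^2)\le M^{-p/(2-p)},$$
because $t^p-Mt^2>0$ only when $t<M^{-1/(2-p)}$.
\end{proof}

In contrast, the gap can be removed altogether once the oscillation is allowed to reach a larger exponential. The next theorem applies with $p=1$ to every coercive locally Lipschitz function. It also applies to coercive functions that are locally H\"older or have a locally H\"older gradient.

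\begin{theorem}\label{T-upper}
Let $0<p<2$. Suppose that $J:\R^n\to\R$ has a global minimizer $x_*$ and that
$$K_i:=\sup_{0<\|v\|\le2i}\frac{J(x_*+v)-J(x_*)}{\|v\|^p}<+\infty\quad\text{for }i=1,2,\dots.$$
Fix an integer $k>2/p$. Then there is a lower semicontinuous, locally bounded function $\varphi:\R^n\to[0,+\infty)$ such that $f$ has a saddle point on $\R^n\times Y$ for every nonempty closed convex set $Y\subset\R^n$, and
\begin{equation}\label{upper}
\osc\varphi\le K_1\,(2n)^{C}\,2^{\beta n},\qquad\beta:=\frac{k(k-1)p}{kp-2},
\end{equation}
where $C$ depends only on $p$ and $k$.
\end{theorem}

\begin{proof}
Note that $k\ge2$. Let $m$ be the least positive integer with $m^{kp-2}\ge(2n+2)^3kn\,2^{(k-1)n}$, and put
$$h:=\frac1{n+1},\qquad N:=(n+1)\,kn\,m^2\,2^{(k-1)n},\qquad q:=\frac{m^k}{2n+2}.$$
The choice of $m$ gives $q^p\ge2N$, so $q>1$. Since $m\le2\big((2n+2)^3kn\,2^{(k-1)n}\big)^{1/(kp-2)}$, we also have $8N\le(2n)^C2^{\beta n}$ for some $C=C(p,k)$.

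\smallskip
\noindent{\sc Claim 1.} \textit{There is a function $\chi:\R^n\to\{0,\dots,N-1\}$ with the following property. If $\|y-y'\|\le h$ and $\chi(y)=\chi(y')$, then $\chi(\frac{y+y'}2)\le\chi(y)$, and equality implies $\|y-y'\|\le h/q$.}

\smallskip
We combine Behrend's sum of squared digits~\cite{Behrend} with the standard device of $n+1$ shifted grids (cf.~\cite{Chan}). Let $\mathbf1:=(1,\dots,1)$. For each coordinate $y_i$, exactly one $s\in\{0,\dots,n\}$ satisfies $y_i+sh\in\Z+[0,h)$. So there is a least $s=s(y)\in\{0,\dots,n\}$ with
$$y+sh\mathbf1\in\Z^n+[h,1)^n.$$
For this $s$ there is a unique expansion
$$y+sh\mathbf1=u_0+\frac{u_1}m+\dots+\frac{u_k}{m^k}$$
with $u_0\in\Z^n$, $u_1,\dots,u_{k-1}\in\{0,\dots,m-1\}^n$, and $u_k\in[0,m)^n$. Put
$$u(y):=(u_1,\dots,u_k)\in\R^{kn},\qquad E(y):=\lfloor\|u(y)\|^2\rfloor\in\{0,\dots,knm^2-1\}.$$
Let $\pi(y)\in\{0,1\}^{(k-1)n}$ list the parities of the coordinates of $u_1,\dots,u_{k-1}$. Number the $N$ possible triples $(s,E,\pi)$ from $0$ to $N-1$ in lexicographic order, and let $\chi(y)$ be the number of $(s(y),E(y),\pi(y))$.

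Suppose that $\|y-y'\|\le h$ and that $y$ and $y'$ have the same triple $(s,E,\pi)$. Put $w:=(y+y')/2$. Points of different cubes of $\Z^n+[h,1)^n$ are more than $h$ apart. Hence $y+sh\mathbf1$ and $y'+sh\mathbf1$ lie in the same cube, and so does $w+sh\mathbf1$. Thus $s(w)\le s$. If $s(w)<s$, then $\chi(w)<\chi(y)$.

Let $s(w)=s$. Since the parities agree, the average of the expansions of $y$ and $y'$ is an admissible expansion. So $u(w)=\frac12(u(y)+u(y'))$, and
$$\|u(w)\|^2=\frac{\|u(y)\|^2+\|u(y')\|^2}2-\frac{\|u(y)-u(y')\|^2}4<E+1-\frac{\|u(y)-u(y')\|^2}4.$$
Thus $E(w)\le E$. If $E(w)<E$, then again $\chi(w)<\chi(y)$. If $E(w)=E$, then $\|u(y)-u(y')\|<2$. By parity, $y$ and $y'$ then have the same digits $u_1,\dots,u_{k-1}$. In this case $\chi(w)=\chi(y)$ and $\|y-y'\|<2m^{-k}=h/q$. Claim~1 is proved.

\smallskip
For $y\in\B$, define
$$\chi_j(y):=\chi\big(\tfrac h2q^jy\big),\qquad\psi(y):=8\sum_{j=0}^\infty(2N)^{-j}\chi_j(y).$$
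Then $0\le\psi\le8N$.

\smallskip
\noindent{\sc Claim 2.} \textit{One has $\Delta_\psi(a,b)\ge\|a-b\|^p$ for all $a,b\in\B$.}

\smallskip
Let $a\ne b$ and $w:=(a+b)/2$. The inequality $\|a-b\|\le2q^{-j}$ holds for $j=0$. If it holds for some $j$ and $\chi_j(a)=\chi_j(b)=\chi_j(w)$, then it holds for $j+1$ by Claim~1. Since $q>1$, there is a first index $j$ at which these three values are not all equal, and $\|a-b\|\le2q^{-j}$ for this index. By Claim~1, either $\chi_j(a)\ne\chi_j(b)$ or $\chi_j(w)<\chi_j(a)$. So we can choose $y\in\{a,b\}$ and $y'\in\{a,b,w\}$ with $\chi_j(y)\ge\chi_j(y')+1$. The earlier terms of the two series coincide, and therefore
$$\Delta_\psi(a,b)\ge\psi(y)-\psi(y')\ge8(2N)^{-j}\Big(1-\frac{N-1}{2N-1}\Big)\ge4(2N)^{-j}\ge4q^{-jp}\ge\|a-b\|^p.$$
Claim~2 is proved.

\smallskip
By Remark~\ref{R3}, Claim~2 remains valid for the lower semicontinuous hull $\bar\psi:\B\to[0,8N]$. On a nonempty closed convex set $Z\subset\B$, the function $\bar\psi$ has a minimizer $\bar y$, and
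\begin{equation}\label{sharp}
\bar\psi(y)-\bar\psi(\bar y)=\Delta_{\bar\psi}(\bar y,y)\ge\|y-\bar y\|^p\quad\text{for all }y\in Z.
\end{equation}

To pass to the whole space, put $A_1:=0$ and $A_{i+1}:=A_i+8NK_ii^p+K_{i+1}(2i+2)^p$. Define
$$\varphi_i(y):=A_i+K_ii^p\,\bar\psi(y/i)\quad\text{for }y\in i\B.$$
Then
\begin{equation}\label{jump}
\inf_{j\B}\varphi_j\ge\sup_{i\B}\varphi_i+K_j(2j)^p\quad\text{whenever }j>i.
\end{equation}
Let $\varphi(y):=\varphi_i(y)$, where $i=i(y)$ is the least positive integer with $y\in i\B$. By~\eqref{jump}, on each ball $j\B$ the function $\varphi$ is the minimum of $\varphi_1,\dots,\varphi_j$, each extended by $+\infty$ outside its domain. Hence $\varphi$ is lower semicontinuous and locally bounded. Moreover, $\osc\varphi\le8NK_1$, which gives~\eqref{upper}.

Given a nonempty closed convex set $Y$, take the least $i\ge1$ with $Y\cap i\B\ne\emptyset$. On this intersection $\varphi=\varphi_i$. Let $\bar y$ minimize $\varphi_i$ there. For $y\in Y$ put $j:=i(y)\ge i$, so that $\|y-\bar y\|\le2j$. Using~\eqref{sharp} after rescaling if $j=i$, and~\eqref{jump} if $j>i$, we obtain
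$$\varphi(y)-\varphi(\bar y)\ge K_j\|y-\bar y\|^p\ge J(x_*+y-\bar y)-J(x_*).$$
Remark~\ref{R1} now provides a saddle point.
\end{proof}

For $k=\lceil4/p\rceil$ one has $\beta\le2(k-1)<8/p$. Thus Theorems~\ref{T-lower} and~\ref{T-upper} prove~\eqref{headline}.

\begin{remark}
For $J(x)=\|x\|^p$ with $0<p<2$ and $n\ge2$, the penalty cannot be continuous. Suppose that a continuous $\varphi$ satisfies~\eqref{S} with $\omega(t)=t^p$, and put $H:=\max\{\varphi(a),\varphi(b)\}$. If the set $\{y\in[a,b]\mid\varphi(y)>H\}$ were nonempty, then $\Delta_\varphi$ would vanish at the pair of endpoints of any of its components. So $\varphi$ is quasiconvex. By~\eqref{S}, each half of $[a,b]$ then contains a point where $\varphi\le H-(\|a-b\|/4)^p$, and quasiconvexity gives the same bound at the midpoint. This is~\eqref{TTZ} with $\eps=2^{-p}$, which is impossible by~\cite{TTZ}.
\end{remark}

Theorem~\ref{T-upper} extends the first theorem of~\cite{TY}. The other two have no such extension.

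\begin{theorem}\label{T-no}
Let $\HH\ne\{0\}$ be a real Hilbert space. Suppose that $J:\HH\to\R$ satisfies conditions {\rm(a)--(c)} of Theorem~\ref{T-lower} with a continuous nondecreasing $\omega$, and that $\varphi:\B\to\R$ is bounded from below.
\begin{itemize}
\item[\rm(i)] If $\HH$ is infinite-dimensional, then $\alpha(Y)>0$ for some closed segment $Y\subset\B$.
\item[\rm(ii)] In any dimension, there are a continuous linear function $\gamma$ and a closed segment $Y\subset\B$ such that $J(x+y)-\varphi(y)+\gamma(y)$ has a positive minimax gap on $\HH\times Y$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Otherwise, by Remarks~\ref{R2} and~\ref{R3}, the real-valued lower semicontinuous function $\bar\varphi$ satisfies~\eqref{S}. Its sublevel sets are closed and cover $\B$. By Baire's theorem, $\bar\varphi$ is bounded on some ball $y_0+r\B\subset\B$ with $0<r\le1$. Let $F\subset\HH$ be a subspace of dimension $n$. On $F\cap\B$, the function $y\mapsto\bar\varphi(y_0+ry)$ satisfies~\eqref{S} with $\omega(rt)$ in place of $\omega(t)$. The proof of Theorem~\ref{T-lower} shows that its oscillation is at least $\kappa r^22^n/(15n^2)$. Letting $n\to\infty$ gives a contradiction.

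(ii) Suppose the contrary. Fix a unit vector $e$, and let $u$ be the lower semicontinuous hull of $t\mapsto\varphi(te)$ on $[-1,1]$. Taking the hull commutes with subtracting a continuous function. So Remarks~\ref{R2} and~\ref{R3} give
\begin{equation}\label{affine}
\Delta_{u-l}(a,b)\ge\omega\big((b-a)/2\big)>0
\end{equation}
for every affine function $l$ and all $-1\le a<b\le1$.

We first show that $u$ is convex. Let $l$ be the affine function agreeing with $u$ at $a$ and $b$. Suppose that the open set $\{t\in(a,b)\mid u(t)>l(t)\}$ has a component $(a',b')$. Then $u\le l$ at $a'$ and $b'$. So the affine function $l'$ agreeing with $u$ at these two points satisfies $l'\le l<u$ on $(a',b')$. Hence $\Delta_{u-l'}(a',b')=0$, contrary to~\eqref{affine}.

A convex function vanishing at both ends of an interval has, at the midpoint, a value at most half of its infimum over the interval. Applying this to $u-l$ on $[t-s,t+s]\subset[-1,1]$ and using~\eqref{affine}, we get
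$$u(t+s)+u(t-s)-2u(t)\ge\omega(s).$$
Since $u$ is convex, the left-hand side is $O(s^2)$ as $s\downarrow0$ for almost every $t\in(-1,1)$. This contradicts~(c).
\end{proof}

\section{An Illustrative Example}\label{S3}

In dimension one, a penalty can be written in closed form, and the exact regularity that an even, radially increasing function $J$ needs can be identified. The construction is a variant of Thomae's function. Its discrete counterpart is the ruler coloring of points with respect to intervals; see~\cite{ELRS}.

\begin{example}
Let $n=1$ and $J(x)=\omega(|x|)$, where $\omega$ is continuous and increasing, with $\omega(0)=0$.

\smallskip
\noindent{\sc Claim 1.} \textit{There is a function $\varphi:[-1,1]\to\R$ such that $f$ has a saddle point on $\R\times Y$ for every nonempty closed interval $Y\subset[-1,1]$ if and only if}
\begin{equation}\label{dini}
\int_0^1\frac{\omega(t)}t\,dt<+\infty.
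\end{equation}

Since $\omega$ is monotone, \eqref{dini} is equivalent to $\sum_j\omega(2^{-j})<+\infty$, and also to $\sum_j\omega(3^{-j})<+\infty$.

Assume~\eqref{dini}. Let $\ell(y)$ be the least integer $j\ge0$ with $y\in2^{1-j}\Z$, and let $\ell(y)=+\infty$ if there is none. Put
$$\varphi(y):=\sum_{0\le j<\ell(y)}\omega(2^{1-j}).$$
The case of a single point $Y$ is trivial. Otherwise, let $\bar y$ minimize $\ell$ on $Y$, and put $j:=\ell(\bar y)<+\infty$. Neither of the points $\bar y\pm2^{1-j}$ belongs to $Y$: for $j=0$ they lie outside $[-1,1]$, and for $j\ge1$ they are multiples of $2^{2-j}$. So every $y\in Y\setminus\{\bar y\}$ satisfies $|y-\bar y|<2^{1-j}$ and $\ell(y)>j$. Hence
$$\varphi(y)-\varphi(\bar y)\ge\omega(2^{1-j})\ge J(y-\bar y),$$
and $(-\bar y,\bar y)$ is a saddle point by Remark~\ref{R1}.

Conversely, let $\varphi$ have the stated property. By~\eqref{supinf} with $Y=[-1,1]$, it is bounded from below, so it satisfies~\eqref{S}. Put $I_0:=[-1,1]$. Given a closed interval $I_j$ of length $2\cdot3^{-j}$, one of its two closed outer thirds, which we call $I_{j+1}$, satisfies
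$$\inf_{I_{j+1}}\varphi\ge\inf_{I_j}\varphi+\omega(3^{-j-1}).$$
Otherwise, a suitable pair of points, one from each outer third, would violate~\eqref{S}. At the common point $y$ of these intervals we have $\varphi(y)\ge\inf_{I_0}\varphi+\sum_{j\ge1}\omega(3^{-j})$. Since $\varphi(y)$ is finite, \eqref{dini} follows.

\smallskip
For the nonconvex function $J(x)=\sqrt{|x|}$, the construction gives $\varphi(y)=(2+2\sqrt2)(1-2^{-\ell(y)/2})$. On $Y=[\frac13,\frac25]$, the function $\ell$ is least at $\frac38$, where it equals $4$. So $(-\frac38,\frac38)$ is a saddle point, with saddle value $-\frac32(1+\sqrt2)$.

On the other hand, \eqref{dini} fails for $\omega(t)=1/\ln(1+1/t)$. The corresponding function $J$ is continuous and coercive, yet no real-valued penalty gives saddle points on all closed intervals. Thus the growth assumption in Theorem~\ref{T-upper} cannot be replaced by continuity.
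\end{example}

\section{Concluding Remarks}\label{S4}

With a lower semicontinuous penalty, the first minimax theorem of~\cite{TY} extends to all coercive locally Lipschitz functions on $\R^n$. For functions satisfying conditions (a)--(c) of Theorem~\ref{T-lower}, every such extension needs a penalty of exponential oscillation. For the same functions, the Hilbert space version and the perturbed version fail for all penalties bounded from below.

\medskip
We have determined $\log M_n(p)$ up to a factor depending on $p$, but not the exact base of the exponential. For $0<p<2$ and every integer $k>2/p$, our estimates give
$$2\le\liminf_{n\to\infty}M_n(p)^{1/n}\le\limsup_{n\to\infty}M_n(p)^{1/n}\le2^{k(k-1)p/(kp-2)}.$$
The upper bound is $64$ for $p=1$ and $k=3$, and for $k=2$ it tends to $4$ as $p\uparrow2$. We do not know whether the limit exists, or whether it depends on $p$.

\end{document}
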